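# Optimal zero-error rates with feedback and predetermined dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sender may only transmit words from a given dictionary of at least $2^{\alpha n}$ words of length $n$. We determine the rate that is guaranteed in every such dictionary when the sender has noiseless feedback and decoding must never fail. We first consider binary inputs, where the number of substitutions plus half the number of erasures is at most $\tau n$ and $0<\tau<1/3$. The guaranteed rate is exactly $\max\{0,\alpha-\widehat H(\tau)\}$, where $1-\widehat H(\tau)$ is the Berlekamp–Zigangirov rate of unrestricted feedback codes. We then consider finite memoryless channels with $N$ inputs and, for $\alpha<\log N$, obtain a single-letter formula for the guaranteed rate.

**Key words:** Predetermined dictionaries, feedback, adversarial errors, zero-error capacity.

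**AMS Subject Classification:** Primary: 94A24, 94B65.

## 1 Introduction

Ganesan [7] studied codes whose words must come from a predetermined dictionary. By a Gilbert–Varshamov argument, he showed that every binary dictionary of size $2^{\alpha n}$ contains a code of rate $\alpha-H(2\tau)$ that corrects a fraction $\tau<1/4$ of errors, with an erasure counted as half an error. For general alphabets he used a greedy construction based on conflict sets. Without feedback, sharper Gilbert–Varshamov bounds are known for constrained systems [11], and the number of close pairs in an arbitrary binary dictionary is bounded in [8]. However, the best rate is unknown even when the dictionary is $\{0,1\}^n$. For random noise and vanishing error probability, codes inside a given set are treated in [4].

With noiseless feedback, the unrestricted problems have exact answers. These are due to Berlekamp [3] and Zigangirov [15] for binary errors, and to Shannon [13] for zero-error communication over memoryless channels. Other error models are studied in [1, 5], and feedback under a run-length constraint with random erasures in [12]. In this paper we ask: *what rate does feedback guarantee in an arbitrary dictionary?* To our knowledge this question has not been considered before.

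A code without feedback can be moved into a binary dictionary by a random translation, at a cost of $1-\alpha$ in rate. This argument fails with feedback, because each message then corresponds to a whole tree of words, all of which must lie in the dictionary. We show that the cost is nevertheless at most $1-\alpha$, and that some dictionaries cost exactly this much, as long as the rate stays positive. The case $\alpha=1$ of our construction recovers the achievability theorems of [3, 15].

Section 2 states and proves the binary result, Theorem 1. Section 3 states the result for general channels, Theorem 2, and Section 4 contains its proof. Throughout, $\log$ is to the base two and $\ln$ is the natural logarithm.

## 2 Binary channels

The input alphabet is $\mathcal X=\{0,1\}$ and the output alphabet is $\mathcal Y=\{0,1,*\}$, where $*$ denotes an erasure. Define the cost
$$c(x,x)=0,\qquad c(x,*)=\tfrac12,\qquad c(x,1-x)=1,$$
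and for words let $c(\mathbf x,\mathbf y)=\sum_i c(x_i,y_i)$.

### Dictionaries and feedback codes

A *dictionary* is a nonempty set $\mathcal D\subseteq\mathcal X^n$, known to both the sender and the receiver.

**Definition 1.** A *feedback code in $\mathcal D$* with $M$ messages consists of maps $f_i:\{1,\dots,M\}\times\mathcal Y^{i-1}\to\mathcal X$, $1\le i\le n$, such that
$$\mathbf x(m,\mathbf y):=\big(f_1(m),f_2(m,y_1),\dots,f_n(m,y_1,\dots,y_{n-1})\big)\in\mathcal D$$
for all $m$ and all $\mathbf y\in\mathcal Y^n$. The code is *$t$-correcting* if for every $\mathbf y$, at most one message $m$ satisfies $c(\mathbf x(m,\mathbf y),\mathbf y)\le t$. We write $M(\mathcal D,t)$ for the largest number of messages in such a code.

Let $H$ be the binary entropy function and put
$$\varphi=\frac{1+\sqrt5}{2},\qquad \rho_0=\sqrt5-2,\qquad \tau_0=\frac{\rho_0}{1+\rho_0}=\frac{3-\sqrt5}{4}.$$
Define
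$$\widehat H(\tau)=\begin{cases}H(\tau), & 0\le\tau\le\tau_0,\\ 1-(1-3\tau)\log\varphi, & \tau\ge\tau_0.\end{cases}\tag{2.1}$$
The second branch is the tangent to $H$ at $\tau_0$, and it reaches $1$ at $\tau=1/3$.

**Theorem 1.**

*(i) Let $0<\rho\le\rho_0$. There are constants $C$ and $n_0$, depending only on $\rho$, such that for every $n\ge n_0$, every dictionary $\mathcal D\subseteq\{0,1\}^n$ and every $t\ge0$,*
$$M(\mathcal D,t)\ \ge\ \#\mathcal D\cdot\frac{\rho^{t}}{(1+\rho)^n}\cdot 2^{-C\sqrt{n\log n}}.\tag{2.2}$$

*(ii) For $0<\tau<1/3$ and $0<\alpha\le1$,*
$$\lim_{n\to\infty}\frac1n\log\ \min_{\#\mathcal D\ge2^{\alpha n}}M(\mathcal D,\tau n)=\max\{0,\ \alpha-\widehat H(\tau)\}.\tag{2.3}$$

Consider the nonstationary channel of [7], in which bits are independently substituted or erased. Let $\mu_f$ and $\mu_e$ be the expected numbers of substitutions and erasures, and suppose $2\mu_f+\mu_e\le pn$. The total cost has mean at most $pn/2$ and variance at most $n$. By Chebyshev's inequality and Theorem 1, for $p<2/3$ every positive rate below $\alpha-\widehat H(p/2)$ is achievable with feedback. The rate obtained in [7] without feedback is $\alpha-H(p)$, for $p<1/2$. Our guarantee is optimal among deterministic codes that must have small maximal error on all these channels simultaneously, since the family includes every deterministic error pattern of cost at most $pn/2$.

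Feedback cannot be dropped from Theorem 1. For example, when $\tau=0.1$ the rate in (2.3) is positive for $\alpha>0.469$. A code without feedback needs minimum distance greater than $0.2n$. By the Johnson bound [9], such a code has a bounded number of words in a Hamming ball of relative radius $r<1/2$ whenever $r(1-r)<0.1$. Thus no positive rate is guaranteed without feedback for $\alpha<0.507$.

### Proof of Theorem 1

Each message carries a weight that decreases with the errors it needs to explain the received word, and increases as the number of dictionary words available to it shrinks. Weighting by errors goes back to Berlekamp's volume argument [3], and exponential weights are standard [10]. The new difficulty is that different messages have sent different prefixes, so they pay different prices for the same bit.

We must control the *second* largest weight. Step 1 shows how to choose the bits for one channel use, and Step 2 builds a potential to which this choice applies. Step 3 constructs the code, and Step 4 exhibits the worst dictionaries.

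***Step 1: One channel use.*** Fix $0<\rho\le\rho_0$. A *profile* is a function $b:\{0,1\}\to[\rho,1]$ with $b(0)+b(1)=1+\rho$. Its *preferred* bit is the bit where $b$ is larger, with ties broken arbitrarily. If $x$ is the preferred bit, then
$$b(0)b(1)\ge\rho\qquad\text{and}\qquad b(x)^3\ge b(x)^2\,b(1-x)\ge\rho.\tag{2.4}$$
The first inequality is equivalent to $(1-b(0))(b(0)-\rho)\ge0$. For the last one, the function $u^2(1+\rho-u)$ is log-concave on $[(1+\rho)/2,1]$. Its values at the endpoints are $(1+\rho)^3/8$ and $\rho$, and
$$(1+\rho)^3-8\rho=(1-\rho)(1-4\rho-\rho^2)\ge0$$
because $\rho\le\rho_0$.

For a profile $b$, define
$$z_b(x,y)=\frac{\rho^{c(x,y)}}{b(x)}\in[\rho,\rho^{-1}].$$
If message $m$ has profile $b_m$, we write $z_m$ for $z_{b_m}$.

The first lemma handles a group of messages in which no single message dominates. The three-way split in its proof reflects the three-message obstruction behind the threshold $1/3$ in [3, 14].

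**Lemma 1.** *Let finitely many messages $j$ have profiles $b_j$ and coefficients $g_j>0$, none exceeding half of $\sum_j g_j$. Then there are bits $x_j$ such that*
$$\sum_j g_j\ln z_j(x_j,y)\le0\qquad\text{for } y\in\{0,1\}.$$

*Proof.* Normalize so that $\sum_j g_j=1$, and call $g_j$ the mass of $j$. By symmetry, assume that the messages preferring $0$ have total mass $a\ge1/2$. Split these messages into three possibly empty groups of masses $u_1,u_2,u_3\le1/2$. To do so, list them in any order, and take the longest initial segment of mass at most $1/2$, then the next message alone, and then the rest.

For $k=1,2,3$, let $x^k$ be the assignment in which group $k$ sends $1$ and every other message sends its preferred bit. Each message departs from its preferred bit at most once, so (2.4) gives
$$b_j(x_j^1)\,b_j(x_j^2)\,b_j(x_j^3)\ge\rho.$$
In assignment $k$, mass $a-u_k$ sends $0$ and mass $1-a+u_k$ sends $1$. Given bits $y_1,y_2,y_3$, put $\Delta=\sum_k\sum_j g_j\,c(x_j^k,y_k)$. According as zero, one, two or three of the $y_k$ equal $1$, the value of $\Delta$ is
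$$3-2a,\qquad 2-2u_k,\qquad 1+2u_k\qquad\text{or}\qquad 2a,$$
for a suitable $k$. In every case $\Delta\ge1$, and so
$$\sum_{k=1}^3\sum_j g_j\ln z_j(x_j^k,y_k)\le(1-\Delta)\ln(1/\rho)\le0.$$
If every assignment $x^k$ failed for some output $y_k$, this sum would be positive. ∎

The second lemma shows that a message which is allowed to randomize can oppose a given bit with any prescribed strength.

**Lemma 2.** *For every profile $b$, bit $a$ and $\kappa\in[0,1]$, there is a random bit $X$ such that*
$$\rho^{\kappa c(a,y)}\ \mathbb E\,z_b(X,y)\le b(a)^\kappa\qquad\text{for } y\in\{0,1\}.$$

*Proof.* Write $b(a)=\pi+(1-\pi)\rho$ with $\pi\in[0,1]$, so that $b(1-a)=\pi\rho+1-\pi$. Consider the points $(u,v)=(z_b(x,a),z_b(x,1-a))$ for $x=a$ and $x=1-a$. Both lie on the line $\pi u+(1-\pi)v=1$, and their ratios $u/v$ are $1/\rho$ and $\rho$. Some convex combination of them therefore has $u/v=\rho^\kappa$. For this combination, two applications of the weighted AM–GM inequality give
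$$\rho^\kappa v=u=\frac1{\pi+(1-\pi)\rho^{-\kappa}}\le\rho^{\kappa(1-\pi)}\le b(a)^\kappa.\qquad∎$$

We now combine the two lemmas. The messages in a set $J$ are treated individually, while those in a set $L$ are pooled.

**Lemma 3.** *Let finitely many messages, each with a profile, be partitioned into a nonempty set $J$ and a set $L$. Let $0<g_j\le1/2$ for $j\in J$, and let $g_0=1-\sum_{j\in J}g_j\ge0$, with $g_0=0$ exactly when $L$ is empty. If $L$ is nonempty, let $(\lambda_m)_{m\in L}$ be a probability vector with entries at most $\delta$. Then there are bits $x_m$, $m\in J\cup L$, such that for every $y\in\{0,1,*\}$,*
$$\sum_{j\in J}g_j\ln z_j(x_j,y)+g_0\ln\sum_{m\in L}\lambda_m z_m(x_m,y)\le\frac{2\delta}{\rho^2}.\tag{2.5}$$
*Here $\delta>0$, and the second term on the left is omitted if $L$ is empty.*

*Proof.* We first find bits $x_j$ for $j\in J$ and random bits $X_m$ for $m\in L$ such that
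$$\sum_{j\in J}g_j\ln z_j(x_j,y)+g_0\ln\sum_{m\in L}\lambda_m\,\mathbb E\,z_m(X_m,y)\le0\qquad\text{for } y\in\{0,1\}.\tag{2.6}$$
If no $g_j$ exceeds half of $\sum_{j\in J}g_j$, apply Lemma 1 to $J$ and Lemma 2 with $\kappa=0$ to each message of $L$.

Otherwise some $\ell\in J$ satisfies $g_\ell>\sum_{j\in J\setminus\{\ell\}}g_j$. Since $g_\ell\le1/2$, we have $g_0>0$ and
$$g_\ell=\sum_{j\in J\setminus\{\ell\}}g_j+\kappa g_0\qquad\text{for some }\kappa\in(0,1].$$
Given a bit $a$, let $\ell$ send $a$, let the rest of $J$ send $1-a$, and choose each $X_m$ by Lemma 2 with this $a$ and $\kappa$. For $y\in\{0,1\}$ and $j\in J\setminus\{\ell\}$, inequality (2.4) gives
$$z_\ell(a,y)\,z_j(1-a,y)=\frac{\rho}{b_\ell(a)\,b_j(1-a)}\le\frac{b_j(a)}{b_\ell(a)}.$$
The average $\bar b=\sum_{m\in L}\lambda_m b_m$ is also a profile. By Lemma 2 and the concavity of $u^\kappa$,
$$z_\ell(a,y)^\kappa\sum_{m\in L}\lambda_m\,\mathbb E\,z_m(X_m,y)\le\left(\frac{\bar b(a)}{b_\ell(a)}\right)^{\kappa}.$$
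For both values of $y$, the left side of (2.6) is therefore at most
$$\sum_{j\in J\setminus\{\ell\}}g_j\ln\frac{b_j(a)}{b_\ell(a)}+\kappa g_0\ln\frac{\bar b(a)}{b_\ell(a)}.$$
Average this over $a$ with probabilities $b_\ell(a)/(1+\rho)$. Each ratio has mean one, so the average is nonpositive by Jensen's inequality. Some choice of $a$ thus gives (2.6).

Next we remove the randomness by linear-algebraic rounding, as in [2]. Consider all vectors $(\mathbb P(X_m=1))_{m\in L}\in[0,1]^L$ that give the same values as above to the two sums $\sum_m\lambda_m\mathbb E z_m(X_m,y)$, $y\in\{0,1\}$. They form a nonempty polytope, and a vertex of it has at most two non-integer coordinates. Rounding these coordinates changes each sum by at most $2\delta/\rho$. Each sum is at least $\rho$, so its logarithm increases by at most $2\delta/\rho^2$. This proves (2.5) for $y\in\{0,1\}$.

Finally, $z_m(x,*)=\sqrt{z_m(x,0)z_m(x,1)}$. By the Cauchy–Schwarz inequality, the left side of (2.5) at $y=*$ is at most the average of its values at $y=0$ and $y=1$. ∎

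***Step 2: The potential.*** Let $M\ge2$, and let $0<\delta<1$ satisfy $\delta\ln(1/\rho)\le1$. Consider positive weights $w=(w_1,\dots,w_M)$. A *configuration* consists of a set $J\subseteq\{1,\dots,M\}$, a *leader* $\ell\in J$ and a number $\theta\in(0,1]$. Let $L$ be the complement of $J$ and let $S=\sum_{m\in L}w_m$. Put
$$A_\ell=\theta w_\ell^\delta,\qquad A_j=\theta^{-1}w_j^\delta\quad(j\in J\setminus\{\ell\}),\qquad A_0=\theta^{-1}\delta^{-2}S^\delta,$$
and define
$$\Psi(w)=\min_{J,\ell,\theta}\Big(A_0+\sum_{j\in J}A_j\Big).$$
For fixed $J$ and $\ell$, the sum has the form $\theta w_\ell^\delta+B/\theta$ with $B>0$, so the minimum is attained.

Let $w_{(2)}$ be the second largest weight. Then
$$w_{(2)}^\delta\le\Psi(w)\le2\delta^{-2}\Big(\sum_m w_m\Big)^\delta.\tag{2.7}$$
The lower bound holds because one of the two heaviest messages is not the leader. For the upper bound, take $J=\{\ell\}$ and $\theta=1$.

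**Lemma 4.** *For any positive weights $w$ and profiles $b_1,\dots,b_M$, there are bits $x_1,\dots,x_M$ such that for every $y\in\{0,1,*\}$, the weights $w'_m=w_mz_m(x_m,y)$ satisfy*
$$\Psi(w')\le(1+C_1\delta^2)\,\Psi(w),\qquad\text{where } C_1=2\rho^{-2}+(\ln\rho)^2.$$

*Proof.* Fix a minimizing configuration for $w$. We check that minimality gives the hypotheses of Lemma 3.

First, $A_j\le\Psi(w)/2$ for all $j\in J$. Indeed, if $\theta<1$, minimality in $\theta$ gives $\theta w_\ell^\delta=B/\theta$. Then $A_\ell$ and the sum of all other terms both equal $\Psi(w)/2$. If $\theta=1$, the total does not depend on which member of $J$ is the leader. If some $A_j$ exceeded $\Psi(w)/2$, making $j$ the leader and slightly decreasing $\theta$ would reduce the total.

Second, $\lambda_m:=w_m/S\le\delta$ for all $m\in L$. Moving $m$ into $J$ cannot reduce the total, so by concavity of $u^\delta$,
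$$w_m^\delta\ge\delta^{-2}\big(S^\delta-(S-w_m)^\delta\big)\ge\delta^{-1}S^{\delta-1}w_m.$$
Hence $\lambda_m\le\lambda_m^{1-\delta}\le\delta$.

Now choose the bits by Lemma 3, with $g_j=A_j/\Psi(w)$ and $g_0=A_0/\Psi(w)$. Evaluating the same configuration at $w'$ gives
$$\frac{\Psi(w')}{\Psi(w)}\le\sum_{j\in J}g_j\,z_j(x_j,y)^\delta+g_0\Big(\sum_{m\in L}\lambda_mz_m(x_m,y)\Big)^\delta.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, every $z\in[\rho,\rho^{-1}]$ satisfies $z^\delta\le1+\delta\ln z+\delta^2(\ln\rho)^2$. The lemma now follows from (2.5). ∎

***Step 3: The code.*** For a binary string $v$, let $Z(v)$ be the number of words of $\mathcal D$ that begin with $v$. For each message $m$, both parties keep track of the prefix $v_m$ that it would have sent so far, and of a weight $w_m$. These depend only on the past outputs. Initially $v_m$ is empty and $w_m=1/\#\mathcal D$.

Before each channel use, set
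$$\beta_m(x)=(1+\rho)\frac{Z(v_mx)}{Z(v_m)},\qquad x\in\{0,1\}.$$
If both values are at most $1$, then $\beta_m$ is a profile and we put $b_m=\beta_m$. Otherwise $\beta_m(a)>1$ for exactly one bit $a$. We then call $m$ *forced*, and put $b_m(a)=1$ and $b_m(1-a)=\rho$.

Choose bits $x_m$ by Lemma 4, using a fixed rule. A message that is not forced sends $x_m$, and a forced message sends its bit $a$. After the output $y$ is seen, every weight $w_m$ is multiplied by $z_m(x_m,y)$. The bit actually sent always has positive $\beta_m$, so $Z(v_m)$ remains positive. We therefore obtain a feedback code in $\mathcal D$.

If $x'_m$ is the bit actually sent, then
$$\frac{\rho^{c(x'_m,y)}}{\beta_m(x'_m)}\le z_m(x_m,y).\tag{2.8}$$
This is immediate when $x'_m=x_m$. Otherwise $m$ is forced and $b_m(x_m)=\rho$, so the right side is at least $1$ and the left side is less than $1$.

Multiply (2.8) over the $n$ channel uses. The product of the values $\beta_m(x'_m)$ telescopes to $(1+\rho)^n/\#\mathcal D$. Hence the final weights satisfy
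$$w_m\ge\rho^{c(\mathbf x(m,\mathbf y),\mathbf y)}(1+\rho)^{-n}.$$
If two messages have cost at most $t$ for the same $\mathbf y$, then (2.7) and Lemma 4 give
$$\frac{\rho^t}{(1+\rho)^n}\le w_{(2)}\le(2\delta^{-2})^{1/\delta}\,e^{C_1\delta n}\,\frac{M}{\#\mathcal D}.$$
Take $\delta=\sqrt{(\ln n)/n}$. For large $n$, it follows that the code is $t$-correcting whenever
$$M<Q:=\#\mathcal D\cdot\frac{\rho^t}{(1+\rho)^n}\cdot e^{-(C_1+1)\sqrt{n\ln n}}.$$
A code with one message always exists, so $M(\mathcal D,t)\ge\max\{1,Q-1\}\ge Q/2$. This proves (i).

For the lower bound in (ii), choose $\rho=\min\{\tau/(1-\tau),\rho_0\}$. Since $\rho_0=\varphi^{-3}$ and $1+\rho_0=2/\varphi$, we have $\log(1+\rho)-\tau\log\rho=\widehat H(\tau)$ on both branches of (2.1).

***Step 4: The worst dictionaries.*** We use the following upper bound of Berlekamp [3] (see also [1]). If $t_k/k\to\tau'\in(0,1/3)$, then an unrestricted binary feedback code of length $k$ that corrects $t_k$ substitutions has at most
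$$2^{k(1-\widehat H(\tau'))+o(k)}\tag{2.9}$$
messages. This settles the case $\alpha=1$.

Let $\alpha<1$, and choose $\alpha'$ with $\max\{\alpha,\widehat H(\tau)\}<\alpha'<1$. Put $\sigma=\min\{\tau,\tau_0\}$, and define $\lambda\in(0,1)$ and $\tau'$ by
$$\lambda+(1-\lambda)H(\sigma)=\alpha',\qquad \lambda\tau'+(1-\lambda)\sigma=\tau.$$
Either $\sigma=\tau=\tau'$, or all three numbers lie on the linear branch of $\widehat H$. In both cases
$$\lambda\big(1-\widehat H(\tau')\big)=\alpha'-\widehat H(\tau)>0,\tag{2.10}$$
and in particular $\tau'<1/3$.

Let $k=\lfloor\lambda n\rfloor$ and $r=\lfloor\sigma(n-k)\rfloor$. Let $\mathcal D$ consist of all words having at most $r$ ones in their last $n-k$ positions. Then $\#\mathcal D=2^{\alpha'n+o(n)}\ge2^{\alpha n}$ for large $n$.

Consider any $\tau n$-correcting feedback code in $\mathcal D$. If the last $n-k$ outputs are all zero, every message incurs cost at most $r$ in those positions. The first $k$ channel uses must therefore form a feedback code correcting $\lfloor\tau n-r\rfloor$ substitutions. Since $(\tau n-r)/k\to\tau'$, relations (2.9) and (2.10) bound the rate by $\alpha'-\widehat H(\tau)+o(1)$. Letting $\alpha'$ decrease to $\max\{\alpha,\widehat H(\tau)\}$ proves (ii). ∎

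## 3 General channels

Now let the channel be memoryless, with an input alphabet $\mathcal X$ of finite size $N$ and a finite output alphabet $\mathcal Y$. Let $D(x)$ be the set of outputs that have positive probability on input $x$. As in [7], the *conflict set* of an output $y$ is $C(y)=\{x:y\in D(x)\}$, and we put
$$d_L=\max_x\#D(x),\qquad d_R=\max_y\#C(y).$$
Two inputs $x,x'$ are *confusable* if $D(x)\cap D(x')\ne\emptyset$. Let $\omega$ be the largest size of a set of pairwise confusable inputs, so that $d_R\le\omega\le d_Ld_R$.

A word $\mathbf x$ is *compatible* with $\mathbf y$ if $y_i\in D(x_i)$ for all $i$. Feedback codes in a dictionary are defined as in Definition 1. Such a code is *zero-error* if for each $\mathbf y$, the word $\mathbf x(m,\mathbf y)$ is compatible with $\mathbf y$ for at most one $m$. Let $M_0(\mathcal D)$ be the largest number of messages in a zero-error feedback code in $\mathcal D$.

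For $s>0$, define
$$F(s)=\log\max_\pi\sum_{x\in\mathcal X}\pi(D(x))^{1/s},\qquad G(s)=\max\{F(s),\log\omega\},\tag{3.1}$$
where $\pi$ ranges over the probability distributions on $\mathcal Y$. The function $F$ is nondecreasing and $F(1)=\log d_R$. Hence $G(s)=\log\omega$ for $s\le1$. For $s\ge1$, the maximization defining $F$ is concave.

**Theorem 2.** *For every finite memoryless channel and $0<\alpha<\log N$,*
$$\lim_{n\to\infty}\frac1n\log\ \min_{\#\mathcal D\ge2^{\alpha n}}M_0(\mathcal D)=R_0(\alpha):=\max\Big\{0,\ \sup_{s\ge1}\,s\big(\alpha-G(s)\big)\Big\}.\tag{3.2}$$
*In particular, a positive rate is guaranteed if and only if $\alpha>\log\omega$.*

Without feedback, conflict-set decoding [7, Proposition 1] applied to the sets $D(x)$ gives the zero-error rate $\alpha-\log(d_Ld_R)$. With feedback, the choice $s=1$ in (3.2) already gives $\alpha-\log\omega$, and larger values of $s$ can give more. At the excluded endpoint $\alpha=\log N$, the only dictionary is $\mathcal X^n$ and Shannon's theorem [13] applies.

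### Example

Consider four inputs with output sets $\{a,b\}$, $\{b,c\}$, $\{a,c\}$ and $\{d\}$. Here $d_L=d_R=2$, so the conflict-set bound gives no positive rate for any $\alpha$. We have $\omega=3$, and by symmetry and concavity,
$$F(s)=\log\max_{0\le u\le1}\left[3\Big(\frac{2(1-u)}3\Big)^{1/s}+u^{1/s}\right]\qquad\text{for } s\ge1.$$
Numerically, $F(s_0)=\log3$ at $s_0\approx2.94$, and $R_0(\alpha)=s_0(\alpha-\log3)$ for $\log3\le\alpha\le1.98$. In this range, the guaranteed rate grows almost three times as fast as the rate of the dictionary.

## 4 Proof of Theorem 2

We follow the classical plan of reducing the messages to a short list and then using feedback to resolve the list [6, 13]. In a dictionary, the second stage needs care: the listed messages have sent different prefixes, and their permitted continuations might all be confusable. We begin with two auxiliary results.

### 4.1 Distinguishable words and list codes

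Two words are *distinguishable* if their letters at some position are not confusable. The first result follows from a recursion of the kind used for the Sauer–Shelah lemma.

**Proposition 1.** *Let $k\ge1$. If $\mathcal A\subseteq\mathcal X^m$ does not contain $k+1$ pairwise distinguishable words, then*
$$\#\mathcal A\le\omega^m(mN+1)^{k-1}.$$

*Proof.* Let $h(m,k)$ be the largest possible size of $\mathcal A$, with $h(m,0)=0$ and $h(0,k)=1$ for $k\ge1$. Split $\mathcal A$ into parts according to the first letter. The letters whose parts contain $k$ pairwise distinguishable words must be pairwise confusable, since otherwise $\mathcal A$ would contain $2k\ge k+1$ such words. Therefore
$$h(m,k)\le\omega\,h(m-1,k)+N\,h(m-1,k-1).$$
For $k=1$ this gives $h(m,1)\le\omega^m$. For $k\ge2$, induction on $m$ bounds the right side by $\omega^m((m-1)N+1)^{k-2}(mN+1)$. ∎

**Proposition 2.** *Let $s\ge1$, and let $\mathcal E\subseteq\mathcal X^T$ be nonempty. There is a random word $\mathbf U\in\mathcal E$ such that for every $\mathbf y\in\mathcal Y^T$,*
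$$\mathbb P(\mathbf U\text{ is compatible with }\mathbf y)\le\left(\frac{2^{TF(s)}}{\#\mathcal E}\right)^s.\tag{4.1}$$

*Proof.* Let $v$ be a proper prefix of a word of $\mathcal E$. Among the words of $\mathcal E$ beginning with $v$, let $p_v(x)$ be the fraction whose next letter is $x$. For every distribution $\pi$ on $\mathcal Y$, averaging with weights $p_v$ gives
$$\min_{x:\,p_v(x)>0}\frac{\pi(D(x))^{1/s}}{p_v(x)}\le\sum_x\pi(D(x))^{1/s}\le2^{F(s)}.$$
Raise this to the power $s$ and apply the minimax theorem to the payoff $\mathbf 1(y\in D(x))\,p_v(x)^{-s}$. We obtain a distribution $Q_v$ on the support of $p_v$ such that
$$\sum_{x\in C(y):\,p_v(x)>0}Q_v(x)\,p_v(x)^{-s}\le2^{sF(s)}\qquad\text{for all } y.$$
Generate $\mathbf U$ one letter at a time, using $Q_v$ after the prefix $v$. Successive conditioning gives
$$\mathbb E\prod_{i=1}^T\mathbf 1\big(U_i\in C(y_i)\big)\,p_{U_1\cdots U_{i-1}}(U_i)^{-s}\le2^{sTF(s)}.$$
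The product $\prod_ip_{U_1\cdots U_{i-1}}(U_i)$ always equals $1/\#\mathcal E$, which proves (4.1). ∎

### 4.2 Proof of Theorem 2

The first two steps prove the lower bound, and the last two prove the upper bound. For the lower bound we may assume $\alpha>\log\omega$, since otherwise $R_0(\alpha)=0$. Fix $s\ge1$, an integer $K\ge2$ and a dictionary $\mathcal D$ with $\#\mathcal D\ge2^{\alpha n}$. All implied constants are independent of $\mathcal D$.

***Step 1: Aligning the continuations.*** Call a prefix $v$ *rich* if $\mathcal D$ contains $K$ pairwise distinguishable words beginning with $v$. For each rich $v$, fix such words $\mathbf u^1(v),\dots,\mathbf u^K(v)$. For every pair $j<l$, record one position that distinguishes $\mathbf u^j(v)$ from $\mathbf u^l(v)$, together with the ordered pair of letters at that position. We call this record the *pattern* of $v$. There are at most $(nN^2)^{K^2}$ patterns. If $v$ and $v'$ have the same pattern, then
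$$\mathbf u^j(v)\text{ and }\mathbf u^l(v')\text{ are distinguishable whenever } j\ne l.\tag{4.2}$$

By Proposition 1, the empty prefix is rich for large $n$. No prefix of length $n$ is rich. Assign each word of $\mathcal D$ to its longest rich prefix. A word assigned to a prefix $v$ of length $T$ begins with some non-rich prefix $vx$. By Proposition 1 again, at most $\omega^{n-T}(nN+1)^K$ words are assigned to $v$.

By the pigeonhole principle, there is a set $\mathcal E$ of rich prefixes with a common length $T$ and a common pattern such that
$$\log\#\mathcal E\ge\alpha n-(n-T)\log\omega-O(\log n).\tag{4.3}$$

***Step 2: The code.*** Let $q$ be the right side of (4.1) for this set $\mathcal E$, and put
$$M=\Big\lfloor\tfrac12\,q^{-1}(\#\mathcal Y)^{-n/K}\Big\rfloor.$$
Choose prefixes $v_1,\dots,v_M$ independently as in Proposition 2. The probability that some output in $\mathcal Y^T$ is compatible with $v_m$ for at least $K$ indices $m$ is at most $(\#\mathcal Y)^T(Mq)^K<1$. Fix a choice for which this does not happen.

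Message $m$ first sends $v_m$. Because of the feedback, both parties then know the list of compatible messages, which has fewer than $K$ members. If $m$ is the $j$th member of this list, it completes the word $\mathbf u^j(v_m)$. A message outside the list completes $\mathbf u^1(v_m)$.

All transmitted words lie in $\mathcal D$, and by (4.2) the code is zero-error. Using (4.3) and $M_0(\mathcal D)\ge\max\{1,M\}$, we get
$$\begin{aligned}\log M_0(\mathcal D)&\ge s\big(\alpha n-(n-T)\log\omega-TF(s)\big)-\frac nK\log\#\mathcal Y-O(\log n)\\&\ge ns\big(\alpha-G(s)\big)-\frac nK\log\#\mathcal Y-O(\log n).\end{aligned}$$
Divide by $n$, let $n\to\infty$ and then $K\to\infty$, and take the supremum over $s$. This proves the lower bound.

***Step 3: The worst dictionaries.*** Let $\mathcal S\subseteq\mathbb R^2$ consist of the point $(\log\omega,0)$ and all points
$$\Big(H(P),\ -\sum_xP(x)\log\pi(D(x))\Big).$$
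Here $P$ is a distribution on $\mathcal X$ with entropy $H(P)$, and $\pi$ is a strictly positive distribution on $\mathcal Y$.

Take a point $(A,R)$ of the convex hull of $\mathcal S$ with $A>\alpha$. Write it as a convex combination that gives weight $\lambda_0$ to $(\log\omega,0)$ and weight $\lambda_j$ to the point defined by $(P_j,\pi_j)$, for $1\le j\le r$.

We construct a product dictionary. Its $j$th block has length $\lfloor\lambda_jn\rfloor$ and ranges over all words of one fixed type, which tends to $P_j$ as $n\to\infty$. These blocks occupy the first $k$ positions. The last $n-k$ letters range over a fixed set of $\omega$ pairwise confusable inputs. This dictionary has $2^{An+o(n)}\ge2^{\alpha n}$ words for large $n$. For $i\le k$, write $\pi^{(i)}=\pi_j$ if position $i$ lies in block $j$. All words $\mathbf x$ of the dictionary have the same value of
$$\gamma=\prod_{i=1}^k\pi^{(i)}(D(x_i))=2^{-Rn+o(n)}.$$

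Consider a zero-error feedback code in this dictionary. Let $\mathcal B_m\subseteq\mathcal Y^k$ be the set of possible first $k$ outputs under message $m$. These sets are disjoint. Indeed, two messages that are both possible at time $k$ send confusable letters at every later time, so some output keeps both possible to the end.

Fix $m$, and generate the first $k$ outputs by drawing $y_i$ from $\pi^{(i)}$ conditioned on $D(x_i)$, where $x_i$ is the letter currently sent. Each $\mathbf y\in\mathcal B_m$ then occurs with probability $\gamma^{-1}\prod_i\pi^{(i)}(y_i)$. Summing over $\mathcal B_m$ shows that it has measure exactly $\gamma$ under $\pi^{(1)}\times\dots\times\pi^{(k)}$. Hence the code has at most $1/\gamma=2^{Rn+o(n)}$ messages.

The upper limit in (3.2) is therefore at most
$$R^*:=\inf\{R:\ (A,R)\in\operatorname{conv}\mathcal S,\ A>\alpha\},$$
which is finite because $\alpha<\log N$.

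***Step 4: Evaluating the bound.*** The convex hull of $\mathcal S$ is disjoint from the open quadrant $\{A>\alpha,\ R<R^*\}$. By the separation theorem, there are $s,u\ge0$, not both zero, such that
$$uR-sA\ge uR^*-s\alpha\qquad\text{for all }(A,R)\in\mathcal S.$$
Since $\mathcal S$ contains a point with $A=\log N>\alpha$, we must have $u>0$, and we normalize to $u=1$.

If $s=0$, the point $(\log\omega,0)$ gives $R^*\le0$. If $s>0$, then for each $\pi$ the Gibbs variational formula gives
$$\max_P\Big(sH(P)+\sum_xP(x)\log\pi(D(x))\Big)=s\log\sum_x\pi(D(x))^{1/s}.$$
By continuity, the supremum of this over strictly positive $\pi$ is $sF(s)$. Thus $\sup_{\mathcal S}(sA-R)=sG(s)$, and so
$$R^*\le s\big(\alpha-G(s)\big).$$
For $s\ge1$, the right side is at most $R_0(\alpha)$ by definition. For $0<s<1$, it equals $s(\alpha-\log\omega)\le\max\{0,\alpha-G(1)\}\le R_0(\alpha)$. This proves the upper bound. ∎
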